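# Inductive Learning from Implicit Worked Examples Is Cryptographically Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a logic program can be learned efficiently from examples that show it at work, when the learner must succeed on every set of examples that contains them. Assume pseudorandom functions in $NC^1$ and non-interactive zero-knowledge proofs. We compile every Boolean circuit into a deterministic logic program with clauses of constant size. The complete derivation for an input, pooled with the derivations of four equivalent programs, tells an efficient observer nothing beyond the label of that input. The observer may choose the inputs, hold a generative representative set, and query every predicate. Such data therefore do not suffice for polynomial-time prediction, as long as the goals are generated efficiently and without access to the hidden clauses. For representative sets and queries alone, one-way functions give the same hardness. In contrast, deterministic moded programs with bounded clause bodies are PAC-learnable from generative representative sets when queries report outputs and exact running times.

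## 1 Introduction

The natural way to teach a program is to show it at work. Ling [Ling, 1991] made this precise for the model inference problem of Shapiro [Shapiro, 1981], in which the learner may ask for the truth value of any ground atom. A *basic representative set* shows one true instance of each clause. A *generative representative set* shows a few instances from which the clause can be recovered by generalization. These good examples are *implicit*: they are unordered and may be mixed with any other correct examples. This requirement was meant to stop the teacher from coding the answer, and it also underlies the teaching model of [Goldman and Mathias, 1996].

Ling observed that a generative presentation yields polynomially many candidate clauses. He concluded that inference is polynomial once suitable negative examples remove the faulty ones. This count leaves open what a user of the conjecture needs most. If the target program runs fast, can the learner find anything that runs fast and gives the same answers? If single steps are not enough for this, are complete derivations enough?

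We answer both questions negatively, under standard cryptographic assumptions. The programs involved are very simple. They are deterministic, every clause has constant size and at most one body atom, and deleting one clause makes them nonrecursive.

We first show that, if one-way functions exist, these programs cannot be predicted from generative representative sets and queries to all predicates (Theorem 5.1). Our main result, Theorem 6.1, assumes pseudorandom functions in $NC^1$ and non-interactive zero-knowledge proofs. It says that *every* circuit has a program of this kind for which an implicit derivation can be simulated from one labelled example. For a top-level goal, the atoms that hide the derivation are just the work of four other programs with the same model and the same speed. The resulting lower bound covers any teacher who selects good examples from the derivations of an efficiently generated list of goals. It does not cover a teacher who writes the program into an example, and no lower bound could.

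We then locate the difficulty. Without recursion, the same kind of program is learnable from queries alone. With recursion, generative sets suffice for deterministic moded programs with bounded bodies if queries report outputs and exact running times. Basic sets do not suffice even then, if one-way functions exist.

Most earlier work on intermediate data is positive. Circuits can be learned from labelled subconcepts [Rivest and Sloan, 1988], even by gradient methods [Daniely, 2026]. Grammars can be learned by querying their nonterminals [Angluin, 1987], and machines from clean traces [Biermann, 1972; Joshi *et al.*, 2025]. The hardness results for recursive logic programs [Cohen, 1995] and for learning with membership queries [Angluin and Kharitonov, 1995] give the learner neither derivations nor queries to intermediate predicates.

The closest result is that of [Joshi *et al.*, 2026], who show that passively collected traces from a few different programs can be hard to learn from. Their traces are intact, while in Ling's model the steps are pooled. Our learner is active and can query every intermediate predicate, and our simulation applies to every circuit. We use Barrington's theorem [Barrington, 1989], the combination of commitments and proofs in [Bellare and Goldwasser, 1989], and the depth reduction of [Applebaum, 2014]. The new ingredient is a program whose least model is unaffected by wrong steps in its secret part.

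## 2 Programs and Presentations

We write $M(P)$ for the least Herbrand model of a program $P$, and call its atoms *true*. We write $lgg$ for least general generalization [Plotkin, 1970]. The $lgg$ of several ground expressions keeps their common structure. It replaces each tuple of subterms that disagree at the root by a variable, using the same variable for equal tuples only.

**Definitions** [Ling, 1991]. A *basic representative set* of $P$ holds, for each clause, the atoms of a ground instance in which all atoms are true. A *generative representative set* holds, for each clause, the atoms of at most $r$ such instances whose $lgg$ contains the clause. Here $r$ is a constant. A *generative presentation* is any set of true atoms, of polynomial size, that contains a generative representative set.

Our main lower bounds use a constant $e$ and unary function symbols $0$ and $1$, so ground terms are bit strings.

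**Definitions.** A clause is *flat* if

- it has at most one body atom, and its predicates are ternary;
- every argument is $e$, a variable, or $0$ or $1$ applied to a variable;
- no variable is repeated in the head, and every body variable occurs in the head.

A flat program is *deterministic* if no two heads have a common instance.

In such a program a ground atom $A$ has a unique *derivation*. We replace the current atom by the body of the matching clause, until a fact matches (success) or no clause matches (failure). The atom $A$ is true exactly when its derivation succeeds, so all atoms of a derivation have the same truth value. The set $D(A)$ of these atoms is the *worked example* for $A$.

A learner may output any hypothesis that can be evaluated in polynomial time without queries. Some such bound is needed, since otherwise the conjecture could itself carry out an exhaustive search. In the lower bounds, *efficient* means computable by circuits of polynomial size, and all cryptographic assumptions are against such circuits. *Negligible* means eventually smaller than every inverse polynomial.

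For the upper bounds we use Occam's razor [Blumer *et al.*, 1987]. With probability $1-\delta$, every member of a finite class $H$ that is consistent with $\varepsilon^{-1}\ln(|H|/\delta)$ random examples has error at most $\varepsilon$.

## 3 Intuitions of Useless Data

With $N$ predicates there are only $O(N^2)$ flat clauses, up to renaming of variables. Finding candidates is therefore no problem. The usual method discards a candidate when it leads from a true body to a false head. To defeat this method, we make the wrong candidates true.

Our program first writes a certificate for its answer, using secret clauses. It then checks the certificate, using public clauses. If the check fails, it starts again. Started properly, it never needs to start again. But the possibility of doing so means that a wrong step in the secret part changes only the running time. Truth values cannot tell a right step from a wrong one.

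A derivation does show the right steps. So we arrange that the secret part keeps everything it must hide in a register with five values, and that all it writes can be simulated. If every step is shown with all five values of the register, nothing is left to learn.

## 4 A Program That Checks Its Own Work

**Definition.** A *certificate scheme* for a circuit $C:\{0,1\}^n\to\{0,1\}$ consists of a secret string $\kappa$, a circuit $\Gamma$ of logarithmic depth, and a circuit $V$ with values in $\{0,1,?\}$. Writing $G(x)=\Gamma(\kappa,x)\in\{0,1\}^m$, we require for all $x$ and $y$ that
$$V(x,G(x))=C(x)\qquad\text{and}\qquad V(x,y)\in\{C(x),\,?\}.$$

We use the following theorem [Barrington, 1989]. A one-output circuit of depth $d$ and fan-in two can be converted, in time polynomial in its size and $2^d$, into a list of $2^{O(d)}$ *instructions*. An instruction names an input bit and gives a permutation of $\{1,\dots,5\}$ for each value of that bit. The product of the selected permutations is the identity if the output is $0$, and a 5-cycle if it is $1$.

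Apply this to each of the $m$ outputs of $\Gamma$, and then fix $\kappa$. Treat an instruction on a bit of $\kappa$ as an instruction on $x_1$ with two equal permutations. We get $m$ lists. The bits they name depend only on $\Gamma$, and only their permutations depend on $\kappa$.

### 4.1 The Construction

The program $P$ simulates a machine whose head stands between two cells of a tape. Each predicate $q$ has a fixed *position* $k$. In a ground atom $q(L,R,Z)$, the string $R$ spells cells $k+1,k+2,\dots$, and $L$ spells cells $k,k-1,\dots$. Missing letters are read as $0$. Thus every ground atom $A$ describes a tape. Let $x(A)$ be the contents of cells $1,\dots,n$, and let $z(A)$ be the third argument.

A move to the right that reads $a$, writes $a'$ and passes from $q$ to $q'$ is the clause
$$q(L,a(R),Z)\ \text{:-}\ q'(a'(L),R,Z).$$
When $a=0$ we also include $q(L,e,Z)\ \text{:-}\ q'(a'(L),e,Z)$. Moves to the left are symmetric. Each moving predicate has one direction and one move for each value of $a$, so exactly one clause matches each of its atoms.

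**The writer** makes steps $t=0,\dots,\tau-1$, divided into $m$ blocks. In block $j$ the head crosses, in order, the cells named by the $j$th list. It then crosses cell $n+j$ in an *output step*. This walk depends only on $\Gamma$. There are five predicates $q_{t,1},\dots,q_{t,5}$ for each $t<\tau$, and every $q_{\tau,i}$ stands for one predicate $check$.

- In an ordinary step, $q_{t,i}$ reads $a$, writes it back, and passes to $q_{t+1,\pi(i)}$. Here $\pi$ is the permutation that the current instruction selects for $a$, or the identity if the head is only travelling.
- In an output step, $q_{t,i}$ writes $0$ if $i=1$ and writes $1$ otherwise. It passes to $q_{t+1,1}$.

**The checker** begins at $check$. It evaluates $V$ on cells $1,\dots,n+m$, gate by gate, along a fixed walk. Each gate has its own cell beyond $n+m$, which is written before it is used. Its predicates record the step number and at most two carried bits. It never changes cells $1,\dots,n+m$. It ends in $yes$, $no$ or $retry$, for the values $1$, $0$ and $?$ respectively.

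The remaining clauses are in Figure 1. All predicates there have position $0$.

```
start(L,R,Z) :- q_{0,1}(L,R,Z).
retry(L,R,Z) :- start(L,R,Z).
yes(L,R,Z).
no(L,R,0(Z)).
no(L,R,1(Z)).
```

FIGURE 1: THE REMAINING CLAUSES OF $P$

The program is flat and deterministic, and it is nonrecursive without the clause for $retry$. The goal for input $x$ is $start(e,x,e)$. The third argument serves only to give every clause enough true instances.

Let $P^*\supseteq P$ consist of all clauses obtained from those of $P$ by two kinds of change. The index $i$ of a body predicate $q_{t,i}$ may be replaced by any index. In an output step, the symbol written may be replaced by either symbol. The program $P^*$ can be computed from $\Gamma$ and $V$, without $\kappa$. We regard $\Gamma$, $V$ and the positions as part of its description.

### 4.2 The Model

Call $start$, $retry$, $check$ and the $q_{t,i}$ the *outer* predicates. Let $N$ be the number of all predicates.

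**Lemma 4.1** *For every certificate scheme:*

*(a) Every derivation has at most $2N$ atoms, and ends in a $yes$ atom or a $no$ atom.*

*(b) An atom $A$ with an outer predicate is true exactly when $z(A)\ne e$ or $C(x(A))=1$.*

*(c) The truth value of any ground atom $A$ can be computed in polynomial time from $A$, $P^*$ and $C(x(A))$.*

*(d) $M(P^*)=M(P)$.*

*(e) A generative presentation $S^*$ of $P$, with $r=2$, can be computed in polynomial time from $P^*$.*

*Proof.* Every clause of $P^*$ preserves $x$ and $z$. Consider a derivation from a $start$ atom, with any tape. Each block is entered with index $1$. The identity fixes $1$ and a 5-cycle moves it, so block $j$ writes the $j$th bit of $G(x)$. The checker then ends in $yes$ if $C(x)=1$, and in $no$ otherwise.

Any derivation reaches $yes$, $no$ or $retry$ without repeating a predicate, and $retry$ leads to $start$. This proves (a). It also proves (b) for $start$ and $retry$.

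A derivation from $q_{t,i}$ or $check$ arrives at $check$ with some string $y$ in cells $n+1,\dots,n+m$. Either $V(x,y)=C(x)$, or $V(x,y)=\,?$ and the derivation goes through $retry$. In both cases it ends in $yes$ if $C(x)=1$, and in $no$ otherwise. This completes (b).

For (c), outer atoms are handled by (b). From any other atom, follow the checker, whose clauses are the same in $P$ and $P^*$. A $yes$ atom is true, a $no$ atom is true exactly when $z\neq e$, and a $retry$ atom is outer.

For (d), each clause of $P^*-P$ joins two outer predicates and preserves $x$ and $z$. By (b) it holds in $M(P)$. Hence $M(P^*)\subseteq M(P)$, and $P\subseteq P^*$ gives the reverse inclusion.

For (e), apply to each clause of $P^*$ the two substitutions
$$(L,R,Z)\mapsto(e,\,0(e),\,0(e))\qquad\text{and}\qquad(L,R,Z)\mapsto(0(e),\,e,\,1(e)).$$
Let $S^*$ collect the resulting atoms. They have $z\ne e$, so they are true by (a). The three variables receive three different pairs of terms, and each pair disagrees at the root. So the $lgg$ of the two instances is the clause itself. ∎

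Thus $P^*$ is already a correct conjecture, and no negative example can refute any of its clauses. What it lacks is a way to choose among them.

### 4.3 Covering the Derivations

Fix a ground atom $A$ and let $y=G(x(A))$. Consider the paths from $A$ that apply clauses of $P^*$ and write $y_j$ at each output step of block $j$. We allow one exception: if the predicate of $A$ is some $q_{t,i}$ with $t<\tau$, then the first output step may write either symbol. Let $E(A)$ be the set of all atoms on these paths.

**Lemma 4.2** *For every certificate scheme:*

*(a) $D(A)\subseteq E(A)$, and all atoms of $E(A)$ have the truth value of $A$.*

*(b) $E(A)$ has at most $20N$ atoms, and can be computed in polynomial time from $A$, $P^*$ and $G(x(A))$.*

*(c) There are flat deterministic programs $P_1=P,P_2,\dots,P_5$ with least model $M(P)$ such that, for every $start$ atom $A$, their five derivations of $A$ have equal length and their union is $E(A)$.*

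*Proof.* (a) In $P$, a block entered from $start$ or from an output step begins with index $1$, and so writes the correct bit of $y$. The only other block is the one in which the derivation begins, and the exception covers it. Hence the derivation of $A$ is one of the paths. Each step of a path either uses a clause of $P$ or joins two outer atoms with the same $x$ and $z$. Both kinds of step preserve the truth value.

(b) After $retry$, a path writes all of $y$ and passes the check. So it has at most $2N$ atoms. The choice of indices affects neither the walk nor the arguments. Apart from its indices, a path is therefore determined by the one exceptional symbol. We compute these at most two sequences and insert all five indices at each writer step after the first atom.

(c) Obtain $P_h$ from $P$ by using $h$ in place of $1$ in the clause for $start$ and in the description of the output steps. The identity fixes $h$ and a 5-cycle moves it, so $P_h$ also writes $G(x)$. The proof of Lemma 4.1 applies to $P_h$ with the same $P^*$, whence $M(P_h)=M(P^*)=M(P)$.

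From a $start$ atom, the five programs enter each block with five different indices and apply the same permutations. So at every writer step they show all five indices, with the same arguments. Their checker steps coincide. ∎

## 5 Learning from Representative Sets

One-way functions yield two tools. The first is a pseudorandom function $F_k$, which an efficient algorithm with oracle access cannot tell from a random function [Håstad *et al.*, 1999; Goldreich *et al.*, 1986].

The second is a commitment scheme $Com(C;\omega)$ with coins $\omega$ [Naor, 1991]. It is *hiding*: commitments to any two strings of equal length are indistinguishable. It is *binding*: except with negligible probability over a public random string, no commitment can be opened to two different strings. We regard the public string as part of the commitment.

We identify circuits with their descriptions, and let every string describe some circuit.

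**Theorem 5.1** *Assume that one-way functions exist. There is a samplable distribution of flat deterministic programs $P$, of size and derivation length polynomial in $n$, with the following property. An efficient learner is given $P^*$ and the generative presentation $S^*$, and may ask membership queries on every predicate. Its hypothesis predicts $start(e,x,e)$, for a fresh uniform $x\in\{0,1\}^n$, with probability at most $1/2$ plus a negligible amount.*

*Proof.* Let $C$ be a circuit for $F_k$ with a random key, and let $c=Com(C;\omega)$. Put $\kappa=(C,\omega)$ and $\Gamma(\kappa,x)=\kappa$. Let $V(x,(C',\omega'))$ be $C'(x)$ if $Com(C';\omega')=c$, and $?$ otherwise. Unless binding fails, this is a certificate scheme.

By Lemma 4.1(c) and (e), the whole experiment, including the final test, can be run from $c$ and an oracle for $C$. By hiding, we may replace $c$ by a commitment to zeros. We may then replace $F_k$ by a random function. Each replacement changes the success probability negligibly. The test input has now been queried with probability at most $poly(n)/2^n$. If it has not, its label is independent of the prediction. ∎

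Random examples add nothing here, since the learner can produce them by queries. A complete derivation, however, would display $\kappa$ on the tape. We now remove this weakness.

## 6 Learning from Worked Examples

### 6.1 Assumptions

**(H1)** There is a pseudorandom function that is computed, from its key and input, by polynomial-time constructible circuits of logarithmic depth.

Such functions are obtained from the decisional Diffie–Hellman assumption [Naor and Reingold, 2004] or from lattice assumptions [Banerjee *et al.*, 2012]. Public parameters, if any, are sampled first and wired into the circuits.

**(H2)** Every $NP$ relation has a non-interactive zero-knowledge proof system with a polynomial-time prover and a public reference string $\sigma$.

We require three properties in (H2). Honest proofs are always accepted. Except with negligible probability over $\sigma$, no false statement of the given length has an accepted proof. Finally, a polynomial-time simulator produces $\sigma$ and, without witnesses, proofs of adaptively chosen true statements, indistinguishably from the real ones. Such systems follow from suitable trapdoor permutations [Feige *et al.*, 1999] or from learning with errors [Peikert and Shiehian, 2019].

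Assumption (H1) gives a pseudorandom generator in $NC^1$. Under that condition, every polynomial-time function $g$ has a *randomized encoding* $\hat g(w;u)$ computed by circuits of constant depth [Applebaum *et al.*, 2006]. A polynomial-time decoder recovers $g(w)$ from $\hat g(w;u)$, for all $w$ and $u$. A polynomial-time simulator, given $g(w)$ and the length of $w$, produces a string indistinguishable from $\hat g(w;u)$ with uniform $u$.

### 6.2 A Worked Example Is Worth One Label

Let $\mathcal O$ be the oracle that answers a ground atom $A$ with $E(A)$ and the truth value of $A$. It provides membership queries on all predicates. It also provides an implicit worked example for any goal, true or false, including goals that no proper run would reach.

**Theorem 6.1** *Assume (H1) and (H2). There are probabilistic polynomial-time algorithms $Compile$ and $Sim$ such that the following holds for every circuit $C$ with $n\le\lambda$ inputs and a description of $\lambda$ bits.*

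1. *Except with probability negligible in $\lambda$, $Compile(C)$ is a certificate scheme for $C$. Its programs $P$ and $P^*$ then satisfy Lemmas 4.1 and 4.2, and $start(e,x,e)$ is true exactly when $C(x)=1$.*
2. *$Sim$ outputs a program from $\lambda$ and $n$ alone. It then answers each atom $A$ after being told only the bit $C(x(A))$. No efficient observer, even one who knows $C$, can distinguish this program and these answers from $P^*$ and $\mathcal O$ with more than negligible advantage.*

*Proof.* $Compile$ draws a commitment $c=Com(C;\omega)$, a reference string $\sigma$, and a key $k$ for the function in (H1). We use the $NP$ statements
$$\Phi(c,x,\beta):\quad\text{there are }C',\omega'\text{ with }Com(C';\omega')=c\text{ and }C'(x)=\beta .$$
Define $g(\sigma,c,C,\omega,x,\rho)=(C(x),\psi)$, where $\psi$ is the proof of $\Phi(c,x,C(x))$ made with witness $(C,\omega)$ and coins $\rho$. Put $\kappa=(\sigma,c,C,\omega,k)$ and
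$$G(x)=\Gamma(\kappa,x)=\hat g(\sigma,c,C,\omega,x,\rho_x;\,u_x).$$
Here the bits of $(\rho_x,u_x)$ are $F_k(x,1),F_k(x,2),\dots$. These bits are computed in parallel and $\hat g$ has constant depth. So $\Gamma$ has logarithmic depth, and it does not depend on $C$ or $\kappa$.

The circuit $V$ has $\sigma$ and $c$ wired in. On $(x,y)$ it decodes $y$ to a pair $(\beta,\psi)$. It outputs $\beta$ if $\psi$ is an accepted proof of $\Phi(c,x,\beta)$, and outputs $?$ in every other case.

Decoding is always correct and honest proofs are accepted, so $V(x,G(x))=C(x)$. Except with negligible probability, $c$ is binding and $\sigma$ admits no proof of a false statement. Then $V(x,y)=\beta\in\{0,1\}$ implies $C(x)=\beta$, for all $x$ and $y$. This proves part 1.

For part 2, the program $P^*$ is computed from $\sigma$ and $c$. By Lemmas 4.1(c) and 4.2(b), a fixed polynomial-time procedure computes $\mathcal O(A)$ from $A$, $P^*$, $C(x(A))$ and $G(x(A))$, outside the negligible event above. So it suffices to simulate $\sigma$, $c$ and an oracle for $G$. We change the experiment in four stages. A repeated query to $G$ always receives its earlier answer.

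*First*, draw $(\rho_x,u_x)$ uniformly for each new $x$. The key $k$ is used only to evaluate $F_k$, so the change is undetectable by (H1).

*Second*, for each new $x$, compute $(C(x),\psi)$ as before, and let $G(x)$ be the output of the encoding simulator on this pair. Make this change one query at a time. For a given query, fix the setup, all earlier coins, and $\rho_x$. This fixes the input $w$ of $g$. The coins $u_x$ are uniform and are used nowhere else, and the rest of the experiment is efficient. Hence each of these polynomially many changes has negligible effect.

*Third*, let the zero-knowledge simulator produce $\sigma$ and the proofs $\psi$. All statements proved are true, and the coins $\rho_x$ are now used only by the prover. The change is undetectable by (H2).

*Fourth*, replace $c$ by a commitment to $0^\lambda$. The coins $\omega$ are no longer used anywhere else, so the change is undetectable by hiding.

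Each stage remains valid when the observer knows $C$. The last experiment uses $C$ only through the bits $C(x(A))$, and we take it as $Sim$. ∎

**Corollary 6.2** *Assume (H1) and (H2), and let $P$ be compiled from a pseudorandom function on $n$ bits. Let an efficient algorithm with access to $P^*$ and $\mathcal O$ choose goals $A_1,\dots,A_p$. Let $S$ be the set of true atoms in $S^*\cup E(A_1)\cup\dots\cup E(A_p)$. Except with negligible probability, $S$ is a generative presentation that contains the worked example of every true $A_j$. Yet no efficient learner with $S$, $P^*$ and $\mathcal O$ finds a hypothesis that predicts $start(e,x,e)$, for a fresh uniform $x$, with more than negligible advantage.*

*Proof.* The first claim follows from Lemmas 4.1(e) and 4.2. The choice of goals, the learner and the final test together form an efficient observer. Replace $P^*$ and $\mathcal O$ by $Sim$. The experiment now uses $C$ only as an oracle, so we may replace $C$ by a random function and finish as in Theorem 5.1. ∎

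The learner must succeed on every set that contains the good examples. So the corollary covers any teacher, however powerful, who selects good examples from these derivations.

### 6.3 What the Theorem Depends On

**The goals cannot be left unrestricted.** The atom $yes(e,e,w)$ is true for every string $w$, including one that spells $P$. A learner can decode each atom of the presentation and test the results on random examples. Coding of this kind also appears in [Medvedev *et al.*, 2026]. For our programs, then, implicitness permits coding and defeats demonstration.

**One program alone is a good teacher.** Given exactly $D(A)$ for a goal $A=start(e,x,e)$, the learner orders the atoms by their predicates and reads off the clauses of $P^*$ that were used. The clauses seen in $O((|P|+\log(1/\delta))/\varepsilon)$ random derivations form a subprogram of $P$ consistent with the sample. Occam's razor applies to it.

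**Pooling is not needed if the teachers vary.** For each $t<\tau$, rename $q_{t,1},\dots,q_{t,5}$ by an independent random permutation, as in [Kilian, 1988]. These five predicates have the same extension, so the renamed program has the same least model. Its derivation of a $start$ atom has independent uniform indices, and is otherwise determined by that atom, $P^*$ and $G(x)$. Hence Theorem 6.1 still holds if the observer may also request intact, ordered derivations of $start$ atoms, each from a freshly renamed program.

## 7 When Efficient Inference Is Possible

### 7.1 Programs without Recursion

The single recursive clause in Figure 1 is necessary.

**Theorem 7.1** *Nonrecursive flat deterministic programs over $N$ known predicates are PAC-learnable in polynomial time with membership queries.*

*Proof.* The *type* of a ground atom is its predicate together with the root symbols of its arguments. There are $27N$ types, and the type determines which flat heads match. An *option* for a type is a matching flat clause or the verdict "false". Each type has $O(N)$ options.

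An atom *refutes* an option for its type if its truth value differs from that of the resulting body. Here an empty body counts as true, and the verdict counts as false. The options used by the target are never refuted.

Build a conjecture by listing predicates one at a time. A predicate may be listed once each of its types has an unrefuted option that has no body atom or calls a listed predicate. Adopt these options when it is listed. The first unlisted predicate in the target's bottom-up order always qualifies, so all predicates are listed.

The conjecture decides every atom within $N$ steps. If it errs on an example, queries along its derivation refute one of its options. After $O(N^2)$ rounds it is consistent with the sample. There are $2^{O(N\log N)}$ possible conjectures, so Occam's razor applies. ∎

### 7.2 Timed Queries

For recursive programs, the learner needs to know whether a step makes progress. Order information has been used for this purpose in [Shapiro, 1983] and [Reddy and Tadepalli, 1998]. Exact running times make Ling's method efficient, with no bound on the size of terms or the number of variables.

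**Definitions.** Let the arguments of each predicate be divided, in a known way, into inputs and outputs. A clause
$$q(s;t)\ \text{:-}\ q_1(s_1;Y_1),\dots,q_l(s_l;Y_l)$$
is *moded* if

- the $Y_i$ are tuples of distinct new variables;
- the variables of $s_i$ occur in $s,Y_1,\dots,Y_{i-1}$;
- the variables of $t$ occur in $s,Y_1,\dots,Y_l$.

A *call* is a predicate with ground inputs. A moded program is *deterministic* if at most one clause matches each call. Calls are evaluated from left to right, and the true atoms are the successful calls with their outputs. The *cost* of a successful call is the number of clause applications it takes. A *timed query* returns the output and cost of a call, or $\infty$ if the call does not succeed.

The usual programs for list concatenation and reversal are of this kind. So is every flat deterministic program, with all arguments taken as inputs.

We run a list $\Pi$ of moded clauses by always applying the first one that matches. As a hypothesis, $\Pi$ accepts $q(u;v)$ if the call $q(u)$ returns $v$ within $T$ applications. Terms are stored, and passed to the oracle, with shared subterms.

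```
Read the presentation S
Π = all moded clauses that are the lgg of r sequences
    of at most b+1 atoms of S
draw (|Π| + ln(1/δ))/ε random labelled examples
while Π errs on one of the examples
    do run Π on it for at most T applications
       test each application with timed queries
       remove a clause that was applied unfaithfully
output Π
```

FIGURE 2: INFERENCE WITH TIMED QUERIES

**Theorem 7.2** *Fix $r$ and $b$. Let $P$ be a deterministic moded program with at most $b$ body atoms per clause, and let $S$ be a generative presentation of $P$. Let $T$ be a known bound on the cost of the true atoms in the support of the example distribution. Then the algorithm in Figure 2 PAC-learns $M(P)$. Its time is polynomial in the size of $S$, in $T$, $1/\varepsilon$ and $\log(1/\delta)$, and in the lengths of the examples and answers.*

*Proof.* Each atom in the $lgg$ of $r$ clauses generalizes one atom from each, with a common naming of variables. So every clause of $P$ is the $lgg$ of $r$ sequences of atoms of $S$, repeating a sequence if necessary. Initially, then, $P\subseteq\Pi$ up to renaming, and $|\Pi|\le(b+1)|S|^{r(b+1)}$.

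To test the application of a clause to a call, evaluate its body using the oracle's answers. The result is $\infty$ if some body call gets $\infty$. Otherwise it is an output, together with one plus the sum of the costs. The application is *faithful* if this result equals the oracle's answer to the call itself. The test takes at most $b+1$ queries. By determinism, every application of a clause of $P$ is faithful, so these clauses are never removed.

Suppose that all applications in a run are faithful. By induction on its length, every subrun that returns gives the correct output. Hence no false atom is accepted.

Also, a subrun on a call of cost $c$ returns after exactly $c$ applications, if that many remain. We prove this by induction on $c$. Some clause of $\Pi$ matches, because one of $P$ does. By faithfulness, the body calls of the chosen clause have finite costs that sum to $c-1$. By induction they return the correct outputs in turn. Hence a true atom of cost at most $T$ is accepted.

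Every error therefore exposes an unfaithful application, and the loop ends after at most $|\Pi|$ removals. The result is consistent with the sample and is one of $2^{|\Pi|}$ sublists of the initial list. Occam's razor completes the proof. ∎

The times must be very accurate. In Figure 1, let each fact instead lead into a public chain of $K$ idle clauses that ends in a fact. Every true atom outside the chain then has cost between $K$ and $K+2N$. The answer $K$ has relative error at most $2N/K$, and reveals only the truth value. Costs inside the chain are public. So for any fixed inverse-polynomial relative error, a polynomial choice of $K$ makes Theorem 5.1 and Corollary 6.2 hold with suitably approximate timed queries.

### 7.3 Basic Representative Sets

Ling argued that basic sets are insufficient when the conjecture must have as many clauses as the target. They are insufficient for any efficient hypothesis, even with timed queries.

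**Theorem 7.3** *If one-way functions exist, then nonrecursive deterministic moded programs with at most one body atom per clause are not polynomially PAC-learnable from basic representative sets and timed queries.*

*Proof.* Let $F_k$ be pseudorandom, with $n$-bit keys and inputs. All arguments are inputs. Put $t_j=Y$ if $k_j=1$, and $t_j=e$ otherwise. Take the clauses
$$top(X,Y,Z)\ \text{:-}\ load_0(X,Z,t_1,\dots,t_n),$$
$$load_{j-1}(X,Z,e,\bar W)\ \text{:-}\ load_j(0(X),Z,\bar W),$$
$$load_{j-1}(X,Z,a(U),\bar W)\ \text{:-}\ load_j(1(X),Z,\bar W),$$
$$load_n(X,Z)\ \text{:-}\ eval(e,X,Z),$$
for $1\le j\le n$ and $a\in\{0,1\}$, where $\bar W$ lists $n-j$ variables. Let $eval$, at position $0$, begin a checker as in Section 4.1. It reads a key, in reverse, from the first $n$ cells and an input from the next $n$. It evaluates $F$ and ends in $yes$ or $no$, with the facts of Figure 1.

Only the first clause depends on $k$. Bind $Z$ to $0(e)$ and every other variable to $e$. This gives a true instance of each clause, and the resulting basic representative set is independent of $k$. The cost of a true atom depends only on its predicate.

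The only truth values that depend on $k$ are those of $top(x,y,e)$ with $y\ne e$. They equal $F_k(x')$, where $x'$ is $x$ cut or padded to $n$ bits. So a learner for the uniform distribution on the atoms $top(x,1(e),e)$ would predict $F_k$ from oracle access, which is impossible. ∎

## 8 Conclusions and Further Research

Good examples can supply the clauses of a program without supplying a way to run it. Under (H1) and (H2), every circuit has a simple program whose implicit derivations are worth no more to an efficient observer than their labels, even when all predicates can be queried. The obstacle is true clauses that make no progress, which negative examples cannot refute. For deterministic moded programs with bounded bodies, generative sets and timed queries overcome it.

We do not know whether Theorem 6.1 follows from one-way functions alone, or whether it can hold with fewer than five pooled programs. We also do not know whether implicit worked examples marked with their running times allow efficient inference with no queries at all.
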